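# When Can Permuted Data Be Unscrambled? A Spectral Criterion for Independent Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a row of $c$ independent entries, drawn from $c$ known but otherwise arbitrary distributions and observed in uniformly random order. We give a necessary and sufficient condition, as $c\to\infty$, for returning all but a vanishing fraction of the entries to their columns. After a vanishing fraction of the probability is discarded, the matrix of Bhattacharyya overlaps between distinct columns must have largest eigenvalue at most $1+o(1)$ and squared Frobenius norm $o(c)$. This extends the planted matching threshold to all independent columns. It also shows that such recovery can tolerate a limiting Bayes classification error rate of $1/2$, but no more. For recovery of the whole row, let $S$ be the sum of the two-column error rates. We prove that the optimal error rate is always at least $S/(1+8\sqrt S+S)$, and equals $(1+o(1))S$ when $S\ln c\to0$. The logarithm is of the best possible order.

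# 1 Introduction

In particle tracking, record linkage and image analysis, one often has one measurement from each of several sources without knowing which came from which. Kirshner, Parise and Smyth [7] modeled this as a table whose rows have been scrambled, and asked how the difficulty of unscrambling depends on the overlap of the column distributions. They bounded the optimal error rate by the Bayes classification error rate for certain sets of $c$ permutations, and computed it for two columns. We consider all $c!$ permutations of $c$ independent columns and ask two questions: (a) when can almost every entry be put back, and (b) how likely is it that the whole row can be put back?

Table 1 shows why classification error does not settle the matter. Each column reports its own index together with a random other index. An entry taken alone is misclassified half of the time. Yet each column is used exactly once, so many entries can be placed by elimination. We will see that almost all entries can be placed when $c$ is large. If each column reports two other indices instead of one, this becomes impossible.

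Table 1: Two rows in which column $i$ reports an unordered pair containing $i$.

| Original row | Permuted row | Columns found by elimination |
|---|---|---|
| 12, 23, 34, 45, 45 | 45, 23, 12, 45, 34 | 1, 2, 3 |
| 13, 25, 13, 14, 35 | 14, 13, 35, 25, 13 | 2, 4, 5 |

Section 2 defines the model. Section 3 contains our main result, a complete answer to question (a) for independent columns with known distributions. Section 4 addresses question (b) by comparing the whole-row error rate with the sum of the two-column rates, and applies the comparison to Gaussian and categorical data. Section 5 lists what remains open.

The closest earlier work concerns the planted matching model [1], a special case in which all columns play symmetric roles (Example 3 below). Its threshold for question (a) was found for exponential weights and the maximum likelihood decoder by Moharrami, Moore and Xu [11], and was predicted in general by Semerjian, Sicuro and Zdeborová [12]. Ding, Wu, Xu and Yang [5] proved the prediction, with regularity assumptions on the weights in the converse. Their converse builds paths and joins them into cycles with fresh random edges, which uses the homogeneity of the model. Thresholds are also known for Gaussian databases and point clouds [4, 8, 14], as are minimax separation rates for feature matching [2]. Our criterion needs no symmetry, parametric form or regularity. The step that permits this is Lemma 2, which makes it unnecessary to close paths into cycles.

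For question (b), the idea of controlling long cycles by squared Bhattacharyya overlaps appears in [3, 13], with converses for long strings of independent symbols. We work with the two-column error rates themselves. This gives the leading constant, and a converse that holds for every choice of column distributions.

# 2 Generative Model and Error Rates

## 2.1 Notation

Let $p_1,\dots,p_c$, with $c\ge2$, be probability densities with respect to a $\sigma$-finite measure on a set $\mathcal X$. A row consists of independent entries $X_i\sim p_i$. We observe $Y_k=X_{\rho(k)}$, where $\rho$ is an independent uniform permutation. A decoder knows the densities and guesses a column $\hat\rho(k)$ for each position $k$. Define

$$
E_P^\star=\min_{\hat\rho}\mathbb P(\hat\rho\ne\rho),\qquad
E_H^\star=\min_{\hat\rho}\frac1c\sum_k\mathbb P\big(\hat\rho(k)\ne\rho(k)\big),\qquad
E_C^\star=1-\frac1c\int\max_i p_i .
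$$

The first and third are the Bayes-optimal permutation and classification error rates of [7]. The second is the per-entry, or Hamming, error rate. Limits are taken along sequences of tables, in which $\mathcal X$ and the densities may change arbitrarily.

Write $\eta_i(x)=p_i(x)/\sum_jp_j(x)$ for the posterior probability of column $i$ given a single entry, and put

$$W_{ij}=p_j(X_i)/p_i(X_i).$$

Then $W_{ii}=1$, and the true permutation has posterior probability $1/\operatorname{per}W$, where $\operatorname{per}$ is the permanent. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

## 2.2 Overlap Matrices

**Definition 1.** A **trimming** is a family $f=(f_1,\dots,f_c)$ of measurable functions with $0\le f_i\le p_i$. Its **loss** and **overlap matrix** are

$$\ell(f)=1-\frac1c\sum_i\int f_i,\qquad B_{ij}(f)=\int\sqrt{f_if_j}\quad(i\ne j),\qquad B_{ii}(f)=0 .$$

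We write $\lambda(f)=\|B(f)\|$ for the largest eigenvalue. For $0<\delta<1$, the **standard trimming** is $f_i^\delta=p_i\mathbf 1\{\eta_i\ge\delta\}$.

**Example 1.** Let $p_i$ be uniform on the pairs containing $i$, as in Table 1. Without trimming, $B_{ij}=1/(c-1)$ and $\lambda=1$, and $E_C^\star=1/2$. With triples instead of pairs, $\lambda=2$ and $E_C^\star=2/3$.

**Example 2.** Let every column take one shared value with probability $c^{-1/2}$, and a private value otherwise. Then $\lambda\to\infty$ although $E_H^\star\to0$. Trimming the shared value removes the overlap.

**Example 3.** In the planted matching model, an entry is a vector $(y_1,\dots,y_c)$ with independent coordinates. Under $p_i$, coordinate $i$ has density $P$ and the others have density $Q$. A row is thus a weight matrix $(y_{ij})$ with a planted diagonal.

# 3 Analysis of the Per-Entry Error Rate

**Theorem 1.** For any sequence of tables with independent columns and $c\to\infty$, the following are equivalent.

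- **(a)** $E_H^\star\to0$.
- **(b)** There are trimmings $f$ with $\ell(f)\to0$, $\ \|B(f)\|_F^2=o(c)$ and $\limsup\lambda(f)\le1$.
- **(c)** We have $\lim_{\delta\to0}\limsup_{c}\ell(f^\delta)=0$. Moreover, for all fixed $\delta\in(0,1)$ and $\theta>1$, $\ \|B(f^\delta)\|_F^2=o(c)$, and $B(f^\delta)$ has a principal submatrix of order $c-o(c)$ with norm at most $\theta$.

The Frobenius condition rules out confusion within pairs of columns. The eigenvalue condition rules out confusion along long chains of columns. Condition (c) says which trimmings need to be checked.

To see that (c) implies (b), take $\delta=1/n$ and $\theta=1+1/n$, set $f_i=0$ for the indices outside the submatrix, and let $n\to\infty$ slowly enough. The next two subsections prove the other implications.

## 3.1 Sufficiency

**Lemma 1.** Let $A$ be a nonnegative $c\times c$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_c$. If $0<s\le1/2$ and $(1-s)\sigma_1<1$, then

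$$\operatorname{per}(I+A)\le e^{s^2c}\prod_k\big(1-(1-s)\sigma_k\big)^{-1}.$$

*Proof.* Let $A=U\Sigma V^{T}$ be a singular value decomposition and $z$ a standard complex Gaussian vector. Put $\phi=U\Sigma^{1/2}z$ and $\psi=V\Sigma^{1/2}z$. Then $\mathbb E\phi_i\bar\psi_j=A_{ij}$, and Wick's formula gives

$$\operatorname{per}(I+A)=\mathbb E\prod_i(1+\phi_i\bar\psi_i).$$

Let $y_i=(|\phi_i|^2+|\psi_i|^2)/2$. The maximum of $\ln(1+y)-(1-s)y$ is $-\ln(1-s)-s\le s^2$, so

$$|1+\phi_i\bar\psi_i|\le1+y_i\le e^{s^2+(1-s)y_i}.$$

Finally, $\sum_iy_i=\sum_k\sigma_k|z_k|^2$, and the $|z_k|^2$ are independent exponentials of mean one. □

*Proof that (b) implies (a).* Write $B=B(f)$ and $\lambda=\lambda(f)$. For the analysis, mark each index $i$ *good* with probability $f_i(X_i)/p_i(X_i)$, independently, and *bad* otherwise. The expected number of bad indices is $\ell(f)c$. We can therefore choose $m=o(c)$ such that, with probability $1-o(1)$, at most $m$ indices are bad.

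Let $g=(\sum_j\sqrt{f_j})^2$ where this is positive, and $g=1$ elsewhere. Thus $f_j\le g$. Consider partial matchings of entries to columns that leave at most $m$ entries unmatched. An entry $x$ scores $f_j(x)$ if it is matched to column $j$, and $g(x)$ if it is unmatched. The decoder maximizes the product of the scores.

Suppose at most $m$ indices are bad. Then the decoder's matching scores at least as much as the true matching restricted to the good indices, whose score is positive. Alter the decoder's matching by unmatching every bad entry and every entry assigned to a bad column. This does not lower the score.

Let $U$ be the set of good indices whose entries are now not in their own columns, and let $U_0\subseteq U$ index the unmatched ones. Then $|U_0|\le2m$, and the decoder made at most $|U|+m$ errors. The matching defines an injection $\sigma:U\setminus U_0\to U$ without fixed points, and

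$$\prod_{i\in U\setminus U_0}f_{\sigma(i)}(X_i)\prod_{i\in U_0}g(X_i)\ \ge\ \prod_{i\in U}f_i(X_i).\tag{1}$$

Fix a triple $(U,U_0,\sigma)$, and bound the indicator of (1) by the square root of the ratio of its two sides. The probability that all of $U$ is good and (1) holds is then at most

$$\prod_{i\in U\setminus U_0}B_{i\sigma(i)}\prod_{i\in U_0}v_i,\qquad v_i=\int\sqrt{f_ig}\le1+\sum_jB_{ij}.\tag{2}$$

In particular $\|v\|\le(1+\lambda)\sqrt c$.

Fix $s\in(0,1/2]$, and put $t=s^2/8$ and $A=(1+s)(B+tv\mathbf 1^T/c)$. If $|U_0|=r$, then $\sigma$ extends to a permutation of $U$ in $r!$ ways. Hence the expansion of $\operatorname{per}(I+A)$ contains the product (2) with coefficient $(1+s)^{|U|}r!(t/c)^r$. Uniformly for $r\le2m$, we have $r!(t/c)^r\ge(tr/ec)^r=e^{-o(c)}$.

For large $c$,

$$(1-s)\|A\|\le(1-s^2)(1+s^2/2)\le1-s^2/2,$$

and the singular values of $A$ sum to at most $2(\sqrt c\,\|B\|_F+1)=o(c)$. Lemma 1 gives $\operatorname{per}(I+A)\le e^{s^2c+o(c)}$. The sum of (2) over triples with $|U|\ge4sc$ and $|U_0|\le2m$ is therefore at most

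$$(1+s)^{-4sc}e^{s^2c+o(c)}\le e^{-s^2c+o(c)} .$$

Thus $\limsup E_H^\star\le4s$, and $s$ is arbitrary. □

## 3.2 Necessity

A *path* of length $n$ is a sequence $\gamma=(i_0,\dots,i_n)$ of distinct indices. Its weight is $W(\gamma)=\prod_{r<n}W_{i_ri_{r+1}}$. Moving entries along a path does not produce a permutation, since one column is left empty and one entry is left over. The next lemma shows that paths nevertheless give lower bounds on $\operatorname{per}W$.

**Lemma 2.** Fix $K\ge1$. Let $Z_m$ be the sum of $W(\gamma_1)\cdots W(\gamma_m)$ over all unordered collections of $m$ vertex-disjoint paths of length $K$. Then

$$\mathbb E\,\frac{Z_m}{\operatorname{per}W}\le\binom cm^2 .$$

*Proof.* For sets $J,J'$ of size $m$, let $W[J,J']$ be $W$ with the rows in $J$ and the columns in $J'$ removed. A collection of paths that end in $J$ and start in $J'$, with all other indices left fixed, is a term of $\operatorname{per}W[J,J']$. Different collections give different terms, so

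$$Z_m\le\sum_{J,J'}\operatorname{per}W[J,J'].$$

Let $q_J$ be the density of the entries of the columns outside $J$, listed in uniformly random order. Since $\operatorname{per}W\ge\operatorname{per}W[J,J]$,

$$\frac{\operatorname{per}W[J,J']}{\operatorname{per}W}\le\frac{\operatorname{per}W[J,J']}{\operatorname{per}W[J,J]}=\frac{q_{J'}}{q_J}\big((X_i)_{i\notin J}\big).$$

The last expression is symmetric in its arguments, so its expectation can be computed under $q_J$. That expectation is at most $\int q_{J'}=1$. □

*Proof that (a) implies (c).*

**Step 1: few entries have a small posterior.** Consider an auxiliary model in which the $c$ positions receive independent uniform column labels. Our model is this one conditioned on the labels being distinct, an event of probability $c!/c^c\ge e^{-c}$.

Let $N$ count the positions that the optimal decoder labels correctly with a column $i$ satisfying $\eta_i(Y_k)<\delta$. In the auxiliary model the labels are independent given $Y$, so $\mathbb P(N\ge n)\le2^c\delta^n$. In our model this probability is at most $(2e)^c\delta^n$. Take $n=2c/\ln(1/\delta)$. Every entry whose true column has posterior below $\delta$ is either mislabeled or counted by $N$. Hence

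$$\ell(f^\delta)\le E_H^\star+\frac2{\ln(1/\delta)}+(2/e)^c .$$

This proves the first assertion of (c).

**Step 2: reduction to short lists.** Fix $\delta$ and $\theta$, and put $D=1/\delta$. Any trimming $f$ defines a new table, in which column $i$ has density $f_i$ on $\mathcal X$ and puts its remaining mass on a new private value. Its overlap matrix is $B(f)$. Its per-entry error rate is no larger than the original one, because a decoder can replace the private value of column $i$ by a draw from the normalized density $p_i-f_i$.

Pass to the table defined by $f^\delta$, and use $p_i,W,B$ for this table. Whenever $p_i(x)>0$, we now have $\sum_jp_j(x)\le Dp_i(x)$. So every value lies in the support of at most $D$ columns, and

$$W_{ij}\in\{0\}\cup[1/D,D],\qquad\sum_j\sqrt{W_{ij}}\le D,\qquad\sum_jB_{ij}\le D.\tag{3}$$

The last bound uses $\mathbb E\sqrt{W_{ij}}=B_{ij}$ for $i\ne j$. By Fano's inequality, with $h_2$ the binary entropy,

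$$\mathbb E\ln\operatorname{per}W=H(\rho\mid Y)\le\sum_kH(\rho(k)\mid Y)\le c\big(h_2(E_H^\star)+E_H^\star\ln D\big)=o(c).\tag{4}$$

**Step 3: the Frobenius norm.** Join $i$ and $j$ when $W_{ij}W_{ji}>0$. By Cauchy–Schwarz this has probability at least $B_{ij}^2$. The resulting graph has degrees at most $D$, so some matching contains at least a fraction $1/(2D)$ of its edges. Any subset of this matching can be transposed. Therefore

$$\mathbb E\ln\operatorname{per}W\ge\frac{\ln(1+\delta^2)}{2D}\sum_{i<j}B_{ij}^2,$$

and (4) gives $\|B\|_F^2=o(c)$.

Choose $\zeta\to0$ with $\|B\|_F^2/\zeta^2=o(c)$. Trim away completely the $o(c)$ columns that have an overlap exceeding $\zeta$, and pass to the new table as in Step 2. Properties (3) and (4) still hold, and now $\max B_{ij}\le\zeta$.

**Step 4: a test vector.** Among vectors $h\in[0,1]^c$ with $Bh\ge\theta h$ coordinatewise, choose one that maximizes $\sum_ih_i$. The principal submatrix on $\{i:h_i<1\}$ has norm at most $\theta$. Otherwise we could add to $h$ a small multiple of its nonnegative leading eigenvector, extended by zero. It therefore suffices to prove that $\|h\|^2=o(c)$.

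Suppose instead that $\|h\|^2\ge\varepsilon c$ along a subsequence, with $\varepsilon>0$ fixed. We will contradict (4). From now on, paths use only indices with $h_i>0$. Put $d=Bh$ and $\pi_i=h_id_i$. Then $\theta h_i\le d_i\le D$, and $|\pi|:=\sum_i\pi_i\ge\varepsilon c$. Give a path of length $n$ the *mass*

$$\omega(\gamma)=\pi_{i_0}\prod_{r<n}\frac{h_{i_{r+1}}}{d_{i_r}}\sqrt{W_{i_ri_{r+1}}}.$$

Since $h_i\le1$ and $h_i/d_i\le1/\theta$,

$$\omega(\gamma)\le\theta^{1-n}\sqrt{W(\gamma)}\qquad(n\ge1).\tag{5}$$

**Step 5: a typical path meets little other mass.** Fix a length $K$, to be chosen in Step 6. We use size-biasing along a path, as in [9].

Define a Markov chain $(i_0,x_0,i_1,\dots,x_{K-1},i_K)$ as follows. Draw $i_0$ from $\pi/|\pi|$. Given $i_r=i$, draw $(x_r,i_{r+1})=(x,j)$, with $j\ne i$, from the density $\sqrt{p_i(x)p_j(x)}\,h_j/d_i$. The chain is stationary and reversible, because $h_ih_j\sqrt{p_ip_j}$ is symmetric.

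When the indices are distinct, call the resulting path $\gamma$. Complete it to a row by setting $X_{i_r}=x_r$ for $r<K$ and drawing all other entries independently from their columns. We call those other entries *fresh*. Write $\hat{\mathbb P}$ for this law. Comparing densities shows that, for any family $\mathcal F$ of length-$K$ paths that depends on the row,

$$\mathbb E\,\omega(\mathcal F)=|\pi|\;\hat{\mathbb P}(\text{the indices are distinct and }\gamma\in\mathcal F),\tag{6}$$

where $\omega(\mathcal F)$ is the total mass of $\mathcal F$. We need three facts about $\hat{\mathbb P}$.

*(i) The log-weights stay small.* Let $u_r=\ln\big(p_{i_{r+1}}(x_r)/p_{i_r}(x_r)\big)$, so that $|u_r|\le\ln D$, and let $\varphi(i)=\hat{\mathbb E}[u_0\mid i_0=i]$. Following the forward–backward decomposition of [10], write

$$2u_r=[u_r-\varphi(i_r)]+[u_r+\varphi(i_{r+1})]+[\varphi(i_r)-\varphi(i_{i_{}r+1})],$$

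where the last bracket is $\varphi(i_r)-\varphi(i_{r+1})$ and telescopes. The first brackets are martingale differences. By reversibility, the second are martingale differences in reversed time. Kolmogorov's maximal inequality now gives an absolute constant $C$ such that, with probability at least $3/4$, every sum of consecutive $u_r$ has absolute value at most

$$T=C\sqrt K\ln D .$$

Call the chain *balanced* in this case.

*(ii) There are no detours.* Draw an arrow $i\to j$ when $i\ne j$ and $W_{ij}>0$. Call $\gamma$ *isolated* if its indices are distinct and the following holds: every directed walk of between $1$ and $K$ arrows that starts and ends on $\gamma$, with no interior vertex on $\gamma$, is a single arrow $i_r\to i_{r+1}$. We claim that this has probability $1-o(1)$.

The density of the chain is at most $(\varepsilon c)^{-1}\prod_r\sqrt{p_{i_r}(x_r)p_{i_{r+1}}(x_r)}$. Fix $a<K$ and $b\notin\{a,a+1\}$, and consider the event $p_{i_b}(x_a)>0$. The choices of $(i_a,x_a,i_{a+1})$ contribute at most $cD$. Summing outward from this step, each further step contributes at most $D$, and the step that selects $i_b$ contributes at most $D\zeta$. The event thus has probability at most $D^K\zeta/\varepsilon=o(1)$. This excludes repeated indices, and also extra arrows from $i_0,\dots,i_{K-1}$ into $\gamma$.

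Any other offending walk ends with an arrow out of a fresh entry. Reveal, one at a time, the fresh entries reachable from $\gamma$ within $K$ arrows, including $X_{i_K}$. Their number is bounded in terms of $K$ and $D$. By (3), each has an arrow into $\gamma$ with conditional probability at most $(K+1)\sqrt D\,\zeta$. This proves the claim.

*(iii) The mass meeting $\gamma$ is small.* If $\gamma$ is isolated, every length-$K$ path of positive mass that meets it has three parts: a head outside $\gamma$, a segment $(i_a,\dots,i_b)$ of $\gamma$, and a tail outside $\gamma$. The head or tail may be empty.

Condition on a balanced chain with distinct indices and on $X_{i_K}$. We bound the expected mass of paths of this form, for fixed $a$, $b$ and head length. The head and tail use distinct fresh entries, so each step out of one of their vertices averages to the transition probability $B_{ij}h_j/d_i$. By stationarity the heads contribute at most $\pi_{i_a}$. The tail steps after the one leaving $i_b$ sum to at most one. By (3) and (5), the expected mass is at most

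$$\sum_{j\notin\gamma}\omega(i_a,\dots,i_b,j)\le De^{T/2}.$$

If the tail is empty, it is at most $\omega(i_a,\dots,i_b)\le De^{T/2}$. There are at most $(K+1)^3$ choices of $a$, $b$ and head length. By Markov's inequality, the total mass exceeds

$$\Lambda=4(K+1)^3De^{T/2}$$

with conditional probability at most $1/4$.

Now let $\mathcal F$ consist of the length-$K$ paths $\gamma$ such that $W(\gamma)\ge e^{-T}$ and the length-$K$ paths meeting $\gamma$ have total mass at most $\Lambda$. Facts (i)–(iii) and (6) give $\mathbb E\,\omega(\mathcal F)\ge(\frac12-o(1))\varepsilon c$. Grouping paths by their first vertex shows that always $\omega(\mathcal F)\le\Lambda c$. Hence

$$\omega(\mathcal F)\ge\varepsilon c/4\tag{7}$$

with probability bounded away from zero.

**Step 6: packing paths.** Suppose (7) holds, and let $m=\lfloor\varepsilon c/(8\Lambda)\rfloor$. Choose $m$ disjoint paths from $\mathcal F$ in succession. Each choice excludes mass at most $\Lambda$, so mass at least $\varepsilon c/8$ is always available. By (5), every $\gamma\in\mathcal F$ satisfies $W(\gamma)\ge R\,\omega(\gamma)$ with $R=\theta^{K-1}e^{-T/2}$. Therefore

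$$Z_m\ge\frac{(R\varepsilon c/8)^m}{m!},\qquad\text{so}\qquad Z_m\binom cm^{-2}\ge\Big(\frac{R\varepsilon m}{8ec}\Big)^m .$$

As $c\to\infty$, the base on the right tends to $R\varepsilon^2/(64e\Lambda)$. Since $\theta>1$ and $T=O(\sqrt K)$, we can fix $K$ so that this limit exceeds $e^2$. Then $Z_m\ge e^{2m}\binom cm^2$ with probability bounded away from zero.

By Lemma 2, $Z_m\le e^m\binom cm^2\operatorname{per}W$ except with probability $e^{-m}$. So $\ln\operatorname{per}W\ge m$ with probability bounded away from zero. Since $m$ is proportional to $c$ and $\operatorname{per}W\ge1$, this contradicts (4). □

## 3.3 Relation to the Classification Error Rate

Classifying entries one at a time gives $E_H^\star\le E_C^\star$. Theorem 1 determines how large $E_C^\star$ can be when $E_H^\star$ vanishes.

**Corollary 1.** For independent columns with $c\to\infty$, if $E_H^\star\to0$ then $\limsup E_C^\star\le1/2$. The value $1/2$ is attained.

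*Proof.* Take $f$ from condition (b). Pairing each $f_i$ with the largest one gives $\sum_if_i-\max_if_i\le\sum_{i<j}\sqrt{f_if_j}$. Integrating,

$$E_C^\star\le1-\frac1c\int\max_if_i\le\ell(f)+\frac{\mathbf 1^TB(f)\mathbf 1}{2c}\le\ell(f)+\frac{\lambda(f)}2 .$$

The pairs of Example 1 have $E_C^\star=1/2$ and satisfy (b) without trimming. □

In particular, $E_H^\star$ stays bounded away from zero for the triples of Example 1.

## 3.4 Planted Matchings

**Corollary 2.** In Example 3, let $P$ and $Q$ depend on $c$ arbitrarily, and let $L=P/Q\in[0,\infty]$. Then $E_H^\star\to0$ if and only if

$$\lim_{M\to\infty}\limsup_c\int_{L<c/M}P=0\qquad\text{and}\qquad\limsup_c\ \sqrt c\int_{L\ge c/M}\sqrt{PQ}\le1\ \text{ for every }M>1.$$

*Proof.* For sufficiency, trim column $i$ to $\{L(y_i)\ge c/M\}$, with $M\to\infty$ slowly. Then $B_{ij}=(\int_{L\ge c/M}\sqrt{PQ})^2$, and (b) holds.

For necessity, note that $\eta_i=L(y_i)/\sum_jL(y_j)$. If the first condition fails, then along a subsequence $\int_{L<c/M}P\ge\varepsilon$ with $M\to\infty$. Under $p_1$, the sum $\sum_{j\ne1}L(y_j)\mathbf 1\{L(y_j)<c/M\}$ has mean at least $\varepsilon(c-1)$, and variance at most $c/M$ times its mean. It therefore exceeds $\varepsilon c/2$ with probability $1-o(1)$. Hence $\eta_1\le2/(\varepsilon M)$ with probability at least $\varepsilon-o(1)$, contrary to (c).

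Next fix $M>1$ and put $\delta=1/(3M^2)$. Under $Q$, Markov's inequality gives $\sum_{j\ge3}L(y_j)\le Mc$ with probability at least $1-1/M$. Thus

$$B_{12}(f^\delta)\ge(1-1/M)\Big(\int_{c/M\le L\le Mc}\sqrt{PQ}\Big)^2 .$$

All off-diagonal overlaps are equal, so (c) gives $\limsup cB_{12}(f^\delta)\le1$. Also $\int_{L>Mc}\sqrt{PQ}\le(Mc)^{-1/2}$. The limit superior in the second condition is therefore at most $(1-1/M)^{-1/2}+M^{-1/2}$. It is nondecreasing in $M$, so it is at most one. □

For a sparse graph of mean degree $d$ with fixed weight densities $P_0$ and $Q_0$, this reduces to the threshold $\sqrt d\int\sqrt{P_0Q_0}\le1$ of [5].

# 4 Analysis of the Whole-Row Error Rate

In this section $B$ and $\lambda$ refer to the untrimmed densities. The permutation error rate of columns $i$ and $j$ taken alone is

$$E_{ij}=\frac12\iint\min\{p_i(x)p_j(y),\,p_j(x)p_i(y)\}\,dx\,dy .$$

Set $E_{ii}=0$ and $S=\sum_{i<j}E_{ij}$.

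**Theorem 2.** For all independent columns,

$$E_P^\star\ge\frac S{1+8\sqrt S+S}\qquad\text{and}\qquad\lambda^2\le4S\Big(10+\ln\frac{c^2}S\Big),$$

where the last expression is zero if $S=0$. If $\lambda<1$, then

$$E_P^\star\le\frac S{1-\lambda}.$$

Consequently $E_P^\star=(1+o(1))S$ whenever $S\ln c\to0$, and $E_P^\star\to1$ whenever $S\to\infty$.

*Proof.* We may assume that the densities are positive and that likelihood ties have probability zero. To arrange this, let $\bar p$ be the average density, restrict to its support, and replace $p_i$ by $((1-s)p_i+s\bar p)\otimes\mathcal N(s\mathbf e_i,I_c)$. The quantities $E_P^\star$, $E_{ij}$ and $B_{ij}$ converge to their original values as $s\to0$.

For a cycle $\gamma=(i_1\,\cdots\,i_k)$, let $A_\gamma$ be the event $\prod_rW_{i_ri_{r+1}}>1$, with indices read cyclically. The optimal decoder maximizes the likelihood, and likelihood ratios factor over cycles. So $E_P^\star=\mathbb P(\bigcup_\gamma A_\gamma)$, and $\mathbb P(A_{(ij)})=E_{ij}$.

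*Lower bound.* We first prove that, for distinct $i,j,k$,

$$\mathbb P(A_{(ij)}\cap A_{(ik)})\le\sqrt{8E_{ij}E_{ik}E_{jk}}.\tag{8}$$

Let $r_j=p_j/p_i$, and let $G_j$ be the operator on $L^2(p_i)$ with kernel

$$\min\{r_j(x),r_j(y)\}=\int_0^\infty\mathbf 1\{r_j(x)>t\}\mathbf 1\{r_j(y)>t\}\,dt .$$

It is positive semidefinite with trace one, and $\langle1,G_j1\rangle=2E_{ij}$. Moreover,

$$\mathbb P(A_{(ij)}\mid X_i=x)=\int r_j(y)\mathbf 1\{r_j(y)<r_j(x)\}\,p_i(y)\,dy\le(G_j1)(x).$$

The two events in (8) are independent given $X_i$. Their joint probability is therefore at most

$$\langle G_j1,G_k1\rangle\le\|G_j^{1/2}1\|\,\|G_j^{1/2}G_k^{1/2}\|\,\|G_k^{1/2}1\|\le\sqrt{4E_{ij}E_{ik}\operatorname{tr}(G_jG_k)}.$$

The product of the two kernels is at most $\min\{r_j(x)r_k(y),\,r_j(y)r_k(x)\}$. Integrating gives $\operatorname{tr}(G_jG_k)\le2E_{jk}$, which proves (8).

Let $N$ count the events $A_{(ij)}$ that occur, and let $F$ be the symmetric matrix $(\sqrt{E_{ij}})$. Then $\mathbb EN=S$. Events on disjoint pairs are independent, and $\operatorname{tr}F^3\le\|F\|_F^3=(2S)^{3/2}$. So

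$$\mathbb EN^2\le S+S^2+\sqrt8\operatorname{tr}F^3\le S+S^2+8S^{3/2}.$$

The lower bound follows from $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$.

*Upper bound.* Let $\tau$ be a Cauchy variable of scale $1/2$, so that $\mathbb Ee^{\mathrm i\tau u}=e^{-|u|/2}$. For $a,b>0$ we then have $\min(a,b)=\sqrt{ab}\;\mathbb E(b/a)^{\mathrm i\tau}$. Put

$$\beta_{ij}(t)=\int\sqrt{p_ip_j}\,(p_j/p_i)^{\mathrm it}.$$

Then $|\beta_{ij}|\le B_{ij}$, $\ \beta_{ji}=\bar\beta_{ij}$, and $\mathbb E|\beta_{ij}(\tau)|^2=2E_{ij}$. Apply the identity to $a=\prod_rp_{i_r}(x_r)$ and $b=\prod_rp_{i_{r+1}}(x_r)$, and use Cauchy–Schwarz on the two factors involving $i_1$:

$$\mathbb P(A_\gamma)+\mathbb P(A_{\gamma^{-1}})=\int\min(a,b)=\mathbb E\prod_r\beta_{i_ri_{r+1}}(\tau)\le2F_{i_1i_2}B_{i_2i_3}\cdots B_{i_{k-1}i_k}F_{i_ki_1}.$$

Sum over ordered tuples, noting that each $k$-cycle is listed $k$ times. This gives

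$$\sum_{\gamma\text{ of length }k}\mathbb P(A_\gamma)\le\frac1k\operatorname{tr}(FB^{k-2}F)\le\frac2k\lambda^{k-2}S .$$

Summing over $k\ge2$ proves the upper bound.

*Bound on $\lambda$.* Fix $i\ne j$, and let $\nu$ be the image of the measure $\sqrt{p_ip_j}\,dx$ under $u=\ln(p_j/p_i)$. Its total mass is $B_{ij}$, and $\nu(|u|>t)\le2e^{-t/2}$. The bilinear form

$$\langle\nu,\nu'\rangle=\iint e^{-|u-u'|/2}\,d\nu(u)\,d\nu'(u')$$

is positive semidefinite, and $\langle\nu,\nu\rangle=2E_{ij}$.

Let $\nu'$ have density $1/4$ on $[-t,t]$, plus an atom of mass $1/2$ at each endpoint. Direct integration shows that $\int e^{-|u-u'|/2}d\nu'(u')=1$ for $|u|\le t$. Hence $\langle\nu',\nu'\rangle=1+t/2$, and

$$B_{ij}\le\langle\nu,\nu'\rangle+2e^{-t/2}\le\sqrt{2E_{ij}(1+t/2)}+2e^{-t/2}.$$

Taking $t=\ln(1/(2E_{ij}))$ gives $B_{ij}^2\le2E_{ij}(10+\ln(1/E_{ij}))$. Now use $\lambda^2\le2\sum_{i<j}B_{ij}^2$ and the concavity of $x\ln(1/x)$. □

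Thus $S\to0$ is necessary for $E_P^\star\to0$, and $S\ln c\to0$ is sufficient. The examples below show that the gap between these conditions is real.

## 4.1 Gaussian Features

For columns $\mathcal N(\mu_i,\sigma^2I)$, the two-column rate is given by the formula of [7], with $\Phi$ the standard normal distribution function. Theorem 2 extends it to any number of columns:

$$E_P^\star=(1+o(1))\sum_{i<j}\Phi\Big(-\frac{\|\mu_i-\mu_j\|}{\sqrt2\,\sigma}\Big)\quad\text{whenever the sum is }o(1/\ln c).$$

For equidistant means, the threshold for whole-row recovery is known to first order; see [4]. The next result locates it to within $o(1)$ and shows that transpositions do not determine it.

**Theorem 3.** Let $p_i=\mathcal N(\mu\mathbf e_i,I_c)$ with $\mu^2=4\ln c+a$ and $a$ fixed. Then $S\to0$ for every $a$. However, $E_P^\star\to0$ if $a>0$, and $E_P^\star\to1$ if $a<0$.

*Proof.* Here $S=\binom c2\Phi(-\mu)=O(1/\mu)$ and $\lambda=(c-1)e^{-\mu^2/4}\to e^{-a/4}$. Theorem 2 settles the case $a>0$.

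For $a<0$ we use a second moment argument, in the notation of Example 3. Let $k=O(\ln\ln c)$. An ordered tuple $\gamma$ of $k$ distinct indices has $k$ *vertex variables* $y_{i_ri_r}$ and $k$ *edge variables* $y_{i_ri_{r+1}}$. We choose events $H_\gamma\subseteq A_\gamma$ determined by these variables, and let $N$ count those that occur. Then

$$\operatorname{Var}N\le k\,\mathbb EN+\Delta,\tag{9}$$

where $\Delta$ is the sum of $\mathbb P(H_\gamma\cap H_{\gamma'})$ over tuples that share a vertex but define different directed cycles. It suffices to show that $\mathbb EN/k\to\infty$ and $\Delta\to0$. Two such tuples overlap in one of at most $(k+1)^k=c^{o(1)}$ patterns. Their common part is a nonempty union of disjoint directed paths, possibly single vertices.

Take $k=\lceil(4/|a|)\ln\ln c\rceil$. Let $V$ be the sum of the edge variables minus the sum of the vertex variables. Let $H_\gamma$ be the event that $0<V<1/\mu$ and all $2k$ variables lie within $\ln\ln c$ of $\mu/2$.

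Relative to independent $\mathcal N(\mu/2,1)$ variables, the true density is $e^{-k\mu^2/4-\mu V/2}$. Under that reference law $V\sim\mathcal N(0,2k)$, and the window condition fails with probability $o(1/(\mu\sqrt k))$. So $\mathbb EN$ is at least a constant times $e^{|a|k/4}/(\mu\sqrt k)$, which gives $\mathbb EN/k\to\infty$.

Under the true law, each variable falls in its window with probability at most $c^{-1/2}e^{O(\mu\ln\ln c)}$. Also $k\mu\ln\ln c=o(\ln c)$. If the union of two cycles counted in $\Delta$ has $w$ vertices, then it has at least $w+1$ edges. Each pattern thus contributes at most $c^{\,w-(2w+1)/2+o(1)}$, and $\Delta\le c^{-1/2+o(1)}$. □

## 4.2 Categorical Data

Categorical columns show that the logarithm in Theorem 2 has the right order.

**Theorem 4.** There are two sequences of categorical tables with the same two-column error rates $E_{ij}$, and with $S=O(1/\ln c)$, such that $E_P^\star\to1$ for the first and $E_P^\star\to0$ for the second.

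*Proof.* For the first, use Example 3 with $b=\sqrt{8/c}$, $\ n=2\lfloor\frac18\log_2c\rfloor$, and

$$P(u)=2^ub/n,\qquad Q(u)=2^{-u}b/n\qquad(u=1,\dots,n).$$

For large $c$, put the remaining masses of $P$ and $Q$ on two different extra symbols. Then

$$E_{ij}=\frac12\Big(\frac bn\Big)^4\sum_{u,u',v,v'}2^{-|u+u'-v-v'|}\le\frac{3b^4}{2n},$$

so $S\le48/n$.

Apply (9) with $k=\lceil2\log_2n\rceil$. Write $u_r$ and $v_r$ for the vertex and edge variables. Let $H_\gamma$ require that they all lie in $\{1,\dots,n\}$, that each partial sum $\sum_{t\le r}(v_t-u_t)$ with $1\le r<k$ lies in $[1,n/2]$, and that the full sum equals $1$. The cycle then has likelihood ratio $4$.

There are $(n/2)^{k-1}$ choices of partial sums, and each increment is realized by at least $n/2$ pairs $(u_r,v_r)$. Each resulting assignment has probability $(b/n)^{2k}/2$. Hence $\mathbb EN\ge(1-o(1))2^k/n$, and $\mathbb EN/k\to\infty$.

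To bound $\Delta$, fix an overlap pattern and compatible assignments for the two cycles. There are $c^{o(1)}$ such choices. Any cyclic interval of increments $v_r-u_r$ sums to at most $n$. So if a common path has $w$ vertices and its assignment has probability $q$, then

$$c^wq\ge c^w(b/n)^{2w-1}2^{-n}\ge c^{1/4-o(1)}.$$

The expected number of pairs of the chosen type is at most $8^{2k}$ divided by the product of $c^wq$ over the common paths. Therefore $\Delta\le c^{-1/4+o(1)}$, and $E_P^\star\to1$.

For the second table, let each column take a shared value with probability $\sqrt{2E_{12}}$ and a private value otherwise. The two-column rates are unchanged. An error requires two entries to take the shared value, so $E_P^\star\le2S\to0$. □

Although the two-column rates do not always determine $E_P^\star$, they make it possible to estimate it efficiently, however small it is. The two-case argument follows Karger's for network reliability [6].

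**Corollary 3.** For independent categorical columns given by rational probability tables, $E_P^\star$ can be estimated to relative error $\varepsilon\in(0,1/2)$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

*Proof.* Compute $S$, and put $S_0=\kappa\varepsilon^2/\ln(c/\varepsilon)$ for a small absolute constant $\kappa$. If $S\le S_0$, Theorem 2 shows that $S$ has the required accuracy. Otherwise it gives $E_P^\star\ge S_0/10$. In that case simulate $O(1/(\varepsilon^2S_0))$ permuted rows, decode each by solving the maximum likelihood assignment problem, and report the fraction of failures. Chebyshev's inequality completes the proof. □

# 5 Conclusions

For independent columns with known distributions, we characterized when almost every entry of a uniformly permuted row can be recovered. The criterion involves only pairwise overlaps after trimming, and it identifies $1/2$ as the largest classification error rate that joint decoding can overcome. For the whole row, the sum of the two-column error rates always gives a lower bound, up to an absolute constant and truncation at one. It is asymptotically exact when it is $o(1/\ln c)$.

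Several questions remain. We do not give the rate at which $E_H^\star$ grows beyond the threshold. We also have no exact criterion for $E_P^\star\to0$ when $S$ tends to zero but is not $o(1/\ln c)$, and Theorem 4 shows that such a criterion must use more than the numbers $E_{ij}$. Dependent columns and restricted sets of permutations lie outside our results.
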